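# SECOND-ORDER SINGULAR POINTS OF A CONVEX EPIGRAPH

Claude

*Autonomous unpublished manuscript*

The second-order subdifferential $\partial^2f[x,y]$ of a convex function on $\mathbb R^n$ is almost always a centred, possibly degenerate, ellipsoid. We determine which sets can be formed by the points $x+y$ at which it exists and has another shape. They are exactly the $F_{\sigma\delta}$ sets $E$ covered by countably many Lipschitz surfaces of dimension less than $n$, each having a tangent cone at every point that it shares with $E$. The possible stratifications by degree of singularity are also characterised. The same descriptions hold for the points $x$ if only bounded second-order subdifferentials are counted, and can fail otherwise.

## 1. Mathematical Background

Let $f$ belong to the class $\Gamma_0(\mathbb R^n)$ of proper lower-semicontinuous convex functions, and let $G$ be the graph of $\partial f$. One calls $f$ twice epi-differentiable at $(x,y)\in G$ if the quotients
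$$h\mapsto 2t^{-2}[f(x+th)-f(x)-t\langle y,h\rangle]$$
epi-converge as $t\to0^+$. The limit is then $\sigma_C^2$, where $\sigma_C$ is the support function of a unique closed convex set $C$ containing the origin. This set is the second-order subdifferential $\partial^2f[x,y]$.

Seeger [9] applied this construction to the indicator function of $\operatorname{epi}f$ and obtained the set $N^2[f;x,y]$ of second-order normal vectors. He proved that if $f$ is continuous at $x$, then the two sets exist simultaneously and
$$N^2[f;x,y]=\big(\partial^2f[x,y]\times\{0\}\big)+\mathbb R(y,-1).\tag{1.1}$$

At first order, the regular shape for the normal cone to an epigraph is a half-line. At second order it is an *ellipsoid*, by which we mean the sum of a linear subspace and a linear image of the unit ball. Indeed, $\partial^2f[x,y]$ exists and is an ellipsoid almost everywhere on $G$ (see [6]). This note asks: **on which sets can the second-order normal vectors exist without forming an ellipsoid?** The answer is stated in Section 2 and proved in Sections 2 and 3. Examples follow in Section 4.

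Two geometric notions are needed.

DEFINITION 1.1: A closed set $A$ has a *tangent cone* at $p\in A$ if $(A-p)/t$ has a Painlevé–Kuratowski limit $T_pA$ as $t\to0^+$. Equivalently, $\operatorname{dist}(p+t\,\cdot,A)/t$ converges uniformly on the unit ball. The *spine* of a closed cone $T$ is the linear subspace $L(T):=\{z:T+z=T\}$.

DEFINITION 1.2: A *surface of dimension* $k$, where $0\le k<n$, is a set $\Sigma=\{v+\varphi(v):v\in V\}$. Here $V$ is a $k$-dimensional subspace of $\mathbb R^n$, $W=V^\perp$, and $\varphi:V\to W$ is Lipschitz.

A surface has a tangent cone at $v+\varphi(v)$ if and only if all the one-sided directional derivatives of $\varphi$ exist at $v$.

We use three known facts.

* The mapping $(x,y)\mapsto x+y$ is a bi-Lipschitz homeomorphism of $G$ onto $\mathbb R^n$ (Minty; see [8, Chapter 12]).
* The function $f$ is twice epi-differentiable at $p\in G$ if and only if $T_pG$ exists. In that case $T_pG$ equals $T_C:=\operatorname{gph}\partial(\frac12\sigma_C^2)$, with $C=\partial^2f[p]$ (see [7], or [8, Theorem 13.40]).
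* The cone $T_C$ is a subspace if and only if $\sigma_C^2$ is a quadratic form plus the indicator of a subspace [6], that is, if and only if $C$ is an ellipsoid.

## 2. On Second-Order Singular Points

DEFINITION 2.1: The *elliptic rank* of a closed convex set $C\subset\mathbb R^n$ containing the origin is $e(C):=\dim L(T_C)$.

By the facts above, $e(C)\le n$, with equality exactly for ellipsoids. For compact $C$, the rank counts the independent vectors $h$ for which $\sigma_C^2(\cdot+h)-\sigma_C^2$ is affine. It is invariant under linear isomorphisms, and (1.1) gives $e(N^2[f;x,y])=e(\partial^2f[x,y])+1$ at points of continuity. We may therefore work with $\partial^2f$. For $0\le k<n$, put
$$\begin{aligned}
S_k(f)&:=\{x+y:\ C=\partial^2f[x,y]\text{ exists and }e(C)\le k\},\\
X_k(f)&:=\{x:\ \text{for some }y,\ C=\partial^2f[x,y]\text{ exists, is bounded, and }e(C)\le k\}.
\end{aligned}$$

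The first-order counterparts of these sets are well understood. Refining work of Anderson and Klee [1], Zajíček [12] proved that $\{x:\dim\partial f(x)\ge n-k\}$ is covered by countably many $k$-dimensional surfaces given by differences of convex functions, and that this cannot be improved. Pavlica [4] completed this to an exact description of the sets of nondifferentiability.

At second order, general results provide upper bounds. The points where a Lipschitz mapping has a nonlinear directional derivative form a $\sigma$-porous set (Preiss and Zajíček [5]). Stratification by the dimension of the spine is standard (see White [10]), and the cone argument which Del Nin [2] uses for jump sets leads to a covering by Lipschitz surfaces. No novelty is claimed for that covering. It does not characterise the singular sets, as Example 4.1 will show. The exact condition is the following.

**Theorem 2.1.** *Let $0\le k<n$ and $E\subset\mathbb R^n$. These conditions are equivalent:*

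(a) *$E=S_k(f)$ for some $f\in\Gamma_0(\mathbb R^n)$;*

(b) *$E=X_k(f)$ for some $f\in\Gamma_0(\mathbb R^n)$;*

(c) *$E$ is an $F_{\sigma\delta}$ set covered by countably many surfaces of dimension at most $k$, each of which has a tangent cone at every point that it shares with $E$.*

*The equivalence persists if in* (a) *and* (b) *one requires twice epi-differentiability on all of $G$, while in* (c) *one requires $E$ to be $F_\sigma$ and the surfaces to have tangent cones at all their points. In both versions, the function in* (b) *can be chosen finite, with Lipschitz gradient, and with $X_{n-1}(f)=E$.*

To prescribe all the ranks at once, the surfaces must fit together to first order.

**Theorem 2.2.** *Let $E\subset\mathbb R^n$ and $\nu:E\to\{0,\dots,n-1\}$. These conditions are equivalent:*

(a) *some $f\in\Gamma_0(\mathbb R^n)$ satisfies $S_k(f)=\{\nu\le k\}$ for all $k<n$;*

(b) *some $f\in\Gamma_0(\mathbb R^n)$ satisfies $X_k(f)=\{\nu\le k\}$ for all $k<n$;*

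(c) *$E$ is $F_{\sigma\delta}$, and there are countably many surfaces $\Sigma_i$ and closed sets $F_i\subset\Sigma_i$ with the following property. For each $p\in E$, the cones $T_p\Sigma_i$ with $p\in F_i$ all exist, one of them is a subspace of dimension $\nu(p)$, and this subspace lies in the spines of the others.*

Here we prove that the conditions (c) are necessary; the converse occupies Section 3. We start with a routine smoothing device.

**Lemma 2.1.** *Let $m\in\{0,1\}$, let $g$ be a $C^m$ mapping between Euclidean spaces such that $D^mg$ is $\lambda$-Lipschitz, and let $F\neq\emptyset$ be closed. There is a $C^m$ mapping $\tilde g$, smooth off $F$, such that $D^m\tilde g$ is $(\lambda+1)$-Lipschitz and $|\tilde g-g|\le\operatorname{dist}(\cdot,F)^3$.*

PROOF: Take a locally finite smooth partition of unity $\{\chi_j\}$ with compact supports on the complement of $F$. Put $\tilde g=g+\sum\chi_j(g_j-g)$, where the $g_j$ are mollifications of $g$. If these are fine enough, then $|D^l(\tilde g-g)|\le\operatorname{dist}(\cdot,F)^3$ for $l\le m$, and off $F$ the derivative $D^{m+1}\tilde g$ differs by at most $1$ from $\sum\chi_jD^{m+1}g_j$. This gives the Lipschitz bound on segments whose interior misses $F$. Any other segment is split at its first and last points in $F$, where $D^m\tilde g=D^mg$. ∎

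The next lemma produces surfaces which inherit their tangent cones from $G$. Write $L_p:=L(T_pG)$ whenever $T_pG$ exists.

**Lemma 2.2.** *Let $\pi:\mathbb R^{2n}\to\mathbb R^n$ be linear. There are countably many compact sets $Z_i\subset G$ and surfaces $\Sigma_i\supset\pi Z_i$, of dimensions $k_i$, such that:*

(i) *if $T_pG$ exists, $\dim L_p<n$, and $\pi$ is injective on $L_p$, then $p\in Z_i$ for some $i$ with $k_i=\dim L_p$;*

(ii) *if $p\in Z_i$ and $T_pG$ exists, then $\dim L_p\le k_i$, the cone $T_{\pi p}\Sigma_i$ exists, and its spine contains $\pi L_p$;*

(iii) *$\Sigma_i$ is smooth outside $\pi Z_i$.*

PROOF: Let $d$ be the distance function to $G$. Fix a closed cone $T\subset\mathbb R^{2n}$, with distance function $d_T$, such that $k:=\dim L(T)<n$ and $\pi$ is injective on $L(T)$. Put $V=\pi L(T)$ and $W=V^\perp$, and decompose $\pi z=v(z)+w(z)$ accordingly.

For $z\ne0$, either $v(z)\neq0$ or $d_T(z+\cdot)\ne d_T$. By compactness of the unit sphere and homogeneity, there are $R\ge1$ and $\alpha>0$ such that
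$$\max_{|h|\le R|z|}|d_T(z+h)-d_T(h)|+|v(z)|\ge2\alpha|z|\quad\text{for all }z.\tag{2.1}$$
Set $\varepsilon=\varepsilon(T):=\alpha/(4R)$. Given $r>0$ and a closed ball $B$ of diameter $r/R$, let $Z$ consist of the points $p\in G$ in the concentric ball of half the radius which satisfy
$$|d(p+h)-d_T(h)|\le\varepsilon|h|\quad\text{for }|h|\le2r.\tag{2.2}$$
The set $Z$ is compact, and we discard it if it is empty. Define
$$\rho(q):=\max_{|h|\le r}\big\{|d(q+h)-d_T(h)|-2\varepsilon|h|\big\}.$$
This function is nonnegative, $1$-Lipschitz, and zero on $Z$. By (2.1) and (2.2),
$$\rho(p+z)+|v(z)|\ge(2\alpha-4R\varepsilon)|z|=\alpha|z|\quad\text{for }p\in Z,\ p+z\in B.\tag{2.3}$$

Let $w_l$ be the coordinates of $w$ in an orthonormal basis of $W$, and let $\Lambda=(\|\pi\|+1)/\alpha$. We define a Lipschitz mapping $\varphi:V\to W$ by a penalised form of McShane's extension formula:
$$\varphi_l(a):=\min_{q\in B}\big\{w_l(q)+\Lambda\rho(q)+\Lambda|a-v(q)|\big\}.$$
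For $p\in Z$, $b\in V$ and $t>0$, this reads
$$\frac{\varphi_l(v(p)+tb)-w_l(p)}t=\min_{p+tz\in B}\Big\{w_l(z)+\Lambda\frac{\rho(p+tz)}t+\Lambda|b-v(z)|\Big\}.\tag{2.4}$$
The expression in braces is at least $|z|-\Lambda|b|$ by (2.3), and it equals $\Lambda|b|$ at $z=0$. Taking $b=0$ shows that $\varphi(v(p))=w(p)$, so the graph of $\varphi$ contains $\pi Z$. For general $b$ and small $t$, the minimum may be taken over the fixed ball $|z|\le2\Lambda|b|$.

Suppose that $p\in Z$ and that $T'=T_pG$ exists. We have
$$\frac{\rho(p+tz)}t=\max_{|h|\le r/t}\Big\{\Big|\frac{d(p+t(z+h))}t-d_T(h)\Big|-2\varepsilon|h|\Big\}.$$
By (2.2), the expression in braces is at most $|z|-\varepsilon|h|$, so only $|h|\le|z|/\varepsilon$ matters. Hence $\rho(p+tz)/t$ converges locally uniformly to
$$\rho'(z):=\max_h\big\{|d_{T'}(z+h)-d_T(h)|-2\varepsilon|h|\big\},$$
and $\rho'(z)+|v(z)|\ge\alpha|z|$ for all $z$. Passing to the limit in (2.4) gives
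$$\varphi_l'(v(p);b)=\min_{z\in\mathbb R^{2n}}\big\{w_l(z)+\Lambda\rho'(z)+\Lambda|b-v(z)|\big\}.$$
If $z\in L_p$, then $\rho'$ is invariant under translation by $z$. It follows that
$$\varphi'(v(p);b+v(z))=\varphi'(v(p);b)+w(z)\qquad\text{and}\qquad|v(z)|\ge\alpha|z|.$$
This proves (ii) for the graph of $\varphi$. Smoothing $\varphi$ off $v(Z)$ by Lemma 2.1 preserves its values and directional derivatives on $v(Z)$, and gives (iii).

Finally, for each $k$, the cones under consideration form a separable space for the metric $\max_{|h|\le1}|d_T(h)-d_{T'}(h)|$. It is therefore covered by countably many of the open balls with centre $T$ and radius $\varepsilon(T)$. For each of these centres take all rational $r>0$, and countably many balls $B$ whose halves cover $\mathbb R^{2n}$. If $T_pG$ is at distance less than $\varepsilon(T)$ from $T$, then (2.2) holds for small $r$. This proves (i). ∎

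PROOF OF NECESSITY IN THEOREMS 2.1 AND 2.2: Let $D$ be the set of $p\in G$ at which $T_pG$ exists. Cauchy's criterion shows that $D=\bigcap_lA_l$ with $\sigma$-compact sets $A_l\subset G$.

In case (a), take $\pi(x,y)=x+y$ and $G'=G$. In case (b), take $\pi(x,y)=x$, and let $G'$ be the union over $m\in\mathbb N$ of the sets
$$\{(x,y)\in G:\ |x|+|y|\le m,\ \ f(x+h)\le f(x)+\langle y,h\rangle+m|h|^2\text{ for }|h|\le1/m\}.$$
These are compact, since $f$ is lower-semicontinuous and is continuous along $G$. Epi-convergence of convex functions to a finite limit is locally uniform [8, Theorem 7.17]. Thus, in case (b), $D\cap G'$ consists of the pairs whose second-order subdifferential exists and is bounded.

In both cases, no point of $G'$ shares its image under $\pi$ with another point of $G$. Also, $\pi$ is injective on $L_p$ for $p\in D\cap G'$. In case (a) this follows from Minty's theorem applied to $T_C$. In case (b) it follows from $\partial(\frac12\sigma_C^2)(0)=\{0\}$ for bounded $C$.

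The set $Q:=\pi(D\cap G')=\bigcap_l\pi(A_l\cap G')$ is $F_{\sigma\delta}$, and it is $F_\sigma$ if $D=G$. By Lemma 2.2, the set $S_k(f)$, respectively $X_k(f)$, equals
$$Q\cap\bigcup_{k_i\le k}\pi Z_i.$$
Moreover, each $\Sigma_i$ has a tangent cone at every point of $Q\cap\Sigma_i$, and at all its points if $D=G$. This gives both versions of Theorem 2.1(c).

For Theorem 2.2(c), take $F_i=\pi Z_i$. If $p\in D\cap G'\cap Z_i$ and $k_i=\dim L_p$, then $T_{\pi p}\Sigma_i$ is a $k_i$-dimensional graph containing the $k_i$-dimensional subspace $\pi L_p$, and so it equals that subspace. Parts (i) and (ii) of Lemma 2.2 now give the required property. ∎

## 3. On Prescribing the Singular Points

Convexity will be restored at the end of this section. Let $C^{1,1}$ denote the functions $u$ on $\mathbb R^n$ whose gradient has a finite Lipschitz constant $[u]$. Put
$$u_p(h):=\lim_{t\to0^+}t^{-2}[u(p+th)-u(p)-t\langle\nabla u(p),h\rangle]$$
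when the limit exists for all $h$. The convergence is then locally uniform, and $u_p\in C^{1,1}$ is positively homogeneous of degree two. We write
$$L(u_p):=\{z:\nabla u_p(\cdot+z)=\nabla u_p+\nabla u_p(z)\}.$$
This subspace is isomorphic to the spine of $\operatorname{gph}\nabla u_p$. It is unchanged when a quadratic form is added to $u_p$.

A series $\sum u_i$ with $\sum[u_i]<\infty$ is understood with the affine Taylor polynomial at the origin subtracted from each term. By dominated convergence, the operation $u\mapsto u_p$ can be applied termwise when it is defined for every term.

First-order singularities of convex functions cannot cancel in a sum, but second-order ones can. To rule this out we use the third difference
$$\Delta_zu(h):=u(h+3z)-3u(h+2z)+3u(h+z)-u(h).$$
It satisfies
$$|\Delta_zu(h)|\le2[u]|z|^2,\qquad|\Delta_zu(h)|\le|z|^3\sup_{[h,h+3z]}|D^3u|,\tag{3.1}$$
the second bound holding where $u$ is smooth. Moreover, $\Delta_zu_p\equiv0$ for $z\in L(u_p)$, and $\Delta_zu_p(h)=0$ when $z$ is a positive multiple of $h$.

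A finite union $H$ of surfaces is *porous*: for some $c\in(0,1]$, every ball of radius $t$ contains a point at distance at least $ct$ from $H$. The constant depends only on the number of surfaces and their Lipschitz constants. For one surface this is seen by moving parallel to $W$, and the general case follows by induction.

Fix a smooth function $\beta\ge0$, supported in the open unit ball, with $[\beta]\le1$ and $\beta_0:=\beta(0)>0$. The construction is divided into three lemmas.

**Lemma 3.1.** *Let $\Sigma$ be a surface of dimension $k$, with $V,W$ as in Definition 1.2, and let $0<c\le1/4$. There is $\gamma>0$ such that, for every sufficiently small $s>0$, one can find a constant $M$ and a function $g\in C^{1,1}$ with $[g]\le1$ and the following properties.*

(i) *$g$ is smooth off $\Sigma$, and $|D^3g|\le M/\operatorname{dist}(\cdot,\Sigma)$.*

(ii) *If $T=T_p\Sigma$ exists, then $g_p$ exists, is invariant under translation by $L(T)$, and satisfies* (i) *with $T$ in place of $\Sigma$.*

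(iii) *Let $p$ be as in* (ii)*, and let $z\in W$ be a unit vector. If $k=n-1$, then $|g_p(z)-g_p(-z)|\ge\gamma$. If $k\le n-2$ and $|h_0|\le1$, then $|\Delta_{sz}g_p(h)|\ge\gamma s^2$ for some $h$ with $|h-h_0|\le2c$.*

PROOF: Let $\lambda\ge1$ be a Lipschitz constant of $\varphi$, and put
$$R=2\lambda+4,\qquad\eta=c/(8R),\qquad\kappa=\eta/(2\lambda).$$
We first regularise $w-\varphi(v)$, in the manner of Lieberman's regularised distance [3]. Let $\omega$ be a smooth probability density supported in the unit ball of $V$, and let $\Phi(v,r)=\int\varphi(v+ra)\omega(a)\,da$. (If $k=0$, take $\Phi=\varphi$.) Define $\Theta(v+w)$ as the solution $\xi\in W$ of
$$\xi+\Phi(v,\kappa|\xi|)=w.$$
The second term is an $(\eta/2)$-contraction in $\xi$. Hence $\Theta$ is well defined, vanishes exactly on $\Sigma$, maps each fibre $h+W$ onto $W$, and satisfies
$$|\Theta(h+z)-\Theta(h)-z|\le\eta|z|\quad\text{for }z\in W.\tag{3.2}$$
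In particular, $|\Theta|$ is comparable to $d:=\operatorname{dist}(\cdot,\Sigma)$. Since $D^m\Phi=O(r^{1-m})$ for $m\ge1$, the implicit function theorem shows that $\Theta$ is smooth off $\Sigma$, with $D^m\Theta=O(d^{1-m})$ for $m\le3$. The constants depend only on $n,\lambda,\kappa,\omega$.

Let $P:W\to\mathbb R$ be positively homogeneous of degree two and smooth off the origin. Then $D^m(P\circ\Theta)=O(d^{2-m})$ for $m\le3$, with a constant controlled by the $C^m$ norm of $P$ on the unit sphere. So $P\circ\Theta$ belongs to $C^{1,1}$ and satisfies (i).

The construction of $\Theta$ commutes with translations and dilations of $\Sigma$. It is also continuous under locally uniform convergence of $\lambda$-Lipschitz mappings $\varphi$. If $T=T_p\Sigma$ exists, it follows that $(P\circ\Theta)_p=P\circ\Theta_T$, where $\Theta_T$ is built in the same way from $T$. This gives (ii). It remains to choose $P$.

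If $k=n-1$, identify $W$ with $\mathbb R$ and take $P(\xi)=\max\{\xi,0\}^2$. By (3.2), the values of $P\circ\Theta_T$ at $z$ and $-z$ differ by at least $1/4$.

If $k\le n-2$, let $\mathcal A$ be a finite $2\eta$-net of the unit sphere of $W$. Put $\tau=\eta s/R$ and
$$P(\xi)=\tau^2|\xi|^2\sum_{a\in\mathcal A}\beta\Big(\frac{\xi/|\xi|-a}\tau\Big).$$
The $C^2$ norm of $P$ on the sphere is bounded independently of small $s$.

Let $z$ and $h_0$ be given. The point $\xi_0=\Theta_T(h_0)$ has norm at most $2(1+\lambda)$. As $\dim W\ge2$, we can move $\xi_0$ by $c/2$ to reach distance at least $c/2$ from $\mathbb Rz$. A further move of at most $c/4$ gives a point $\xi=|\xi|a$, with $a\in\mathcal A$, such that
$$|\xi-\xi_0|\le c,\qquad|\xi|\le R-1,\qquad\operatorname{dist}(\xi,\mathbb Rz)\ge c/4.$$
Choose $h\in h_0+W$ with $\Theta_T(h)=\xi$. Then $|h-h_0|\le2c$ by (3.2).

We have $\operatorname{dist}(z,\mathbb Ra)=\operatorname{dist}(a,\mathbb Rz)\ge2\eta$. By (3.2), the points $\Theta_T(h+lsz)$, $l=1,2,3$, are at distance at least $\eta s$ from $\mathbb Ra$, and at most $6s$ from $\xi$. For $s$ below a threshold depending only on $\mathcal A,c,R$, their directions are therefore at distance at least $\tau$ from every point of $\mathcal A$, and $P$ vanishes at all three. Thus
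$$|\Delta_{sz}(P\circ\Theta_T)(h)|=P(\xi)\ge\beta_0\Big(\frac{\eta c}{4R}\Big)^2s^2.$$
In both cases, $g$ is obtained by dividing $P\circ\Theta$ by a constant independent of $s$. ∎

**Lemma 3.2.** *Let $\Sigma_i$, $i\ge1$, be surfaces of dimensions $k_i$, and let $F_i\subset\Sigma_i$ be nonempty closed sets. There is $u\in C^{1,1}$ with the following property. If $T_p\Sigma_i$ exists for all $i$ in $I(p):=\{i:p\in F_i\}$, then $u_p$ exists, and*
$$L(u_p)\supset\bigcap_{i\in I(p)}L(T_p\Sigma_i),\qquad\dim L(u_p)\le k_j\quad\text{for all }j\in I(p).\tag{3.3}$$
*In particular, $u_p$ is quadratic when $I(p)$ is empty.*

PROOF: Let $4c_j$ be a porosity constant for unions of at most $j$ surfaces with the Lipschitz constants of $\Sigma_1,\dots,\Sigma_j$. Lemma 3.1, applied to $\Sigma_j$ and $c_j$, gives a number $\gamma_j$. Choose $\varepsilon_j>0$ with $\sum_{i>j}\varepsilon_i\le\varepsilon_j\gamma_j/8$. Then choose $s_j$, together with the corresponding $g_j$ and $M_j$, successively, so that
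$$3s_j\le c_j,\qquad\frac{s_j}{c_j}\sum_{i<j}\varepsilon_iM_i\le\frac{\varepsilon_j\gamma_j}4.$$
Let $\tilde g_j$ be the smoothing of $g_j$ off $F_j$ given by Lemma 2.1, so that $[\tilde g_j]\le2$. Put $u=\sum\varepsilon_j\tilde g_j$.

Let $p$ be as in the statement. Then $(\tilde g_i)_p$ equals $(g_i)_p$ for $i\in I(p)$, and is quadratic otherwise. So $u_p$ exists and the inclusion in (3.3) holds.

Suppose that $j\in I(p)$ and $k_j\le n-2$, and let $z\in W_j$ be a unit vector. Choose $h_0$ in the unit ball at distance at least $4c_j$ from the cones $T_p\Sigma_i$ with $i\in I(p)$ and $i<j$. Take $h$ from Lemma 3.1(iii). The segment $[h,h+3s_jz]$ stays at distance at least $c_j$ from these cones. We apply the second bound in (3.1) to the terms $i<j$, and the first to the terms $i>j$, obtaining
$$|\Delta_{s_jz}u_p(h)|\ge\varepsilon_j\gamma_js_j^2\big(1-\tfrac14-\tfrac12\big)>0.$$
Hence $L(u_p)\cap W_j=\{0\}$, and $\dim L(u_p)\le k_j$.

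There remains the case where $I(p)\neq\emptyset$ and $k_i=n-1$ for all $i\in I(p)$. Let $j=\min I(p)$, and let $z\in W_j$ be a unit vector. The terms $i<j$ of $u_p$ are even, so
$$|u_p(z)-u_p(-z)|\ge\varepsilon_j\gamma_j-2\sum_{i>j}\varepsilon_i>0.$$
Thus $u_p$ is not quadratic, and $\dim L(u_p)\le n-1$. ∎

The last lemma removes unwanted singular points by destroying the limit there. The scheme of treating one $G_\delta$ set at a time goes back to Zahorski [11].

**Lemma 3.3.** *Let $u$ be the function just constructed, and let $Y\subset\bigcup\Sigma_i$ be a $G_{\delta\sigma}$ set. There is $b\in C^{1,1}$ such that $b_p$ exists and is quadratic for $p\notin Y$, while $(u+b)_p$ does not exist for $p\in Y$.*

PROOF: Write $Y=\bigcup Y_j$, where each $Y_j$ is a $G_\delta$ subset of one of the surfaces. Choose $\delta_j>0$ with $\sum_{l>j}\delta_l\le\beta_0\delta_j/8$.

Fix $j$. Take $J$ so large that $H:=\Sigma_1\cup\dots\cup\Sigma_J$ contains $Y_j$ and $2\sum_{i>J}\varepsilon_i\le\beta_0\delta_j/8$. Let $d=\operatorname{dist}(\cdot,H)$, and let $c$ be a porosity constant of $H$. Choose $0<\theta\le1/8$ with
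$$2\theta\sum_{i\le J}\varepsilon_iM_i\le\beta_0\delta_j/4.$$

Let $A\subset\mathbb R^n\setminus H$ be a maximal set for which the open balls $B(a,d(a)/2)$, $a\in A$, are disjoint. These balls form a locally finite family off $H$. By maximality, each $a'\notin H$ lies within $2d(a')$ of some $a\in A$ with $1/3\le d(a)/d(a')\le3$. So, for $p\in H$ and $t>0$, there is $a\in A$ with
$$|a-p|\le3t,\qquad ct/3\le d(a)\le3t.\tag{3.4}$$

Write $Y_j=\bigcap U_m$ with decreasing open sets $U_m$, and put
$$r_m(p)=\min\{1/m,\ \operatorname{dist}(p,\mathbb R^n\setminus U_m)^2\}.$$
For each $p\in Y_j$ and each $m$, select $a(p,m)\in A$ satisfying (3.4) with $t=r_m(p)$. Let $A'$ be the set of selected points, and define
$$b_j:=\sum_{a\in A'}s_a^2\,\beta\Big(\frac{\cdot-a}{s_a}\Big),\qquad s_a:=\theta d(a).$$
The supports are disjoint, so $[b_j]\le1$. Also, $b_j$ is smooth off $H$.

We claim that $(b_j)_q=0$ for $q\in H\setminus Y_j$. It suffices to show that $d(a)/|a-q|\to0$ as $a\to q$ in $A'$. Let $a_l=a(p_l,m_l)\to q$, and put $t_l=r_{m_l}(p_l)$. By (3.4), $t_l\to0$ and $p_l\to q$. Only finitely many $U_m$ contain $q$, and for these $r_m(p_l)\to r_m(q)>0$. Hence $q\notin U_{m_l}$ for large $l$, and so $t_l\le|p_l-q|^2$. Therefore $|a_l-q|\ge\sqrt{t_l}-3t_l$, whereas $d(a_l)\le3t_l$. This proves the claim.

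Now put $b=\sum\delta_jb_j$. By the claim, $b_p$ exists and is quadratic for $p\notin Y$.

Let $p\in Y$, let $j$ be the least index with $p\in Y_j$, and use the notation attached to this $j$. Put
$$t=r_m(p),\qquad a=a(p,m),\qquad z=s_a(a-p)/|a-p|,$$
and let $m\to\infty$. The points $a,a+z,a+2z,a+3z$ lie in $B(a,d(a)/2)$, on a ray issuing from $p$, and at distance $O(t)$ from $p$. If $(u+b)_p$ existed, we would therefore have $\Delta_z(u+b)(a)=o(t^2)$. The contributions to this difference are as follows.

* The term $\delta_jb_j$ contributes exactly $-\beta_0\delta_js_a^2$.
* The terms $\delta_lb_l$ with $l<j$ contribute $o(t^2)$.
* The terms $\delta_lb_l$ with $l>j$, and $\varepsilon_i\tilde g_i$ with $i>J$, together contribute at most $\beta_0\delta_js_a^2/2$ in absolute value, by (3.1).
* For $i\le J$, either $\tilde g_i$ is smooth near $p$, or $\tilde g_i-g_i=O(t^3)$ at the four points. By (3.1) and the choice of $\theta$, these terms contribute at most $\beta_0\delta_js_a^2/4+o(t^2)$ in absolute value.

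Since $s_a\ge\theta ct/3$, the difference is not $o(t^2)$. ∎

PROOF OF SUFFICIENCY IN THEOREMS 2.1 AND 2.2: If $E$ is empty, take $f=0$. Otherwise, we first choose the data for Lemma 3.2, discarding empty sets and repeating surfaces if necessary. In Theorem 2.2 they are given by (c). In the first version of Theorem 2.1, take $F_i=\Sigma_i$. In the second version, write $E=\bigcup F_i$, with each $F_i$ closed and contained in one of the given surfaces.

The set $Y=\bigcup F_i\setminus E$ is $G_{\delta\sigma}$. Apply Lemmas 3.2 and 3.3. Adding a multiple of $|\cdot|^2$ to $u+b$ and multiplying by a positive constant gives a convex function $f$ with $[f]\le1$.

The second-order quotients of $f$ are locally equi-Lipschitz. So $f$ is twice epi-differentiable at $(p,\nabla f(p))$ exactly when $f_p$ exists. The second-order subdifferential is then bounded and has elliptic rank $\dim L(f_p)$. Consequently, it is an ellipsoid outside $\bigcup F_i$, it does not exist on $Y$, and it exists on $E$. By (3.3), its rank at $p\in E$ is at most $k$ in Theorem 2.1, and equals $\nu(p)$ in Theorem 2.2. In the second version of Theorem 2.1, $Y$ is empty. This proves (b) in all cases, together with the last assertion of Theorem 2.1.

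Since $[f]\le1$, the function $f^*-\frac12|\cdot|^2$ belongs to $\Gamma_0(\mathbb R^n)$. Its conjugate $\hat f$ satisfies
$$\operatorname{gph}\partial\hat f=\{(p-\nabla f(p),\nabla f(p)):p\in\mathbb R^n\}.$$
This is the image of $\operatorname{gph}\nabla f$ under a linear isomorphism, which preserves the existence of tangent cones and the dimensions of their spines. Hence $S_k(\hat f)=X_k(f)$ for all $k$, and (a) follows. ∎

## 4. On Some Consequences and Examples

**Corollary 4.1.** *Let $f\in\Gamma_0(\mathbb R^n)$ and $2\le d\le n$. The points $x+y$ for which $\partial^2f[x,y]$ is a polytope of dimension at least $d$ lie on countably many surfaces of dimension at most $n-d$. In particular, $n$-dimensional polytopes occur for at most countably many pairs $(x,y)$.*

PROOF: Let $C$ be such a polytope, and let $(h,z)\in L(T_C)$. For each vertex $a$ of $C$, we have $\sigma_C^2=\langle a,\cdot\rangle^2$ on a nonempty open set, whence $z=\langle a,h\rangle a$. Two linearly independent vertices force $z=0$, and then $h\perp C$. Thus $e(C)\le n-d$, and Theorem 2.1 applies. ∎

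The examples below are in the plane. Let $\{q_i\}$ enumerate the rationals. For a Lipschitz function $\chi$ on $\mathbb R$, let $\Sigma_\chi$ be the graph of
$$\varphi(s)=\sum_i2^{-i}[\chi(s-q_i)-\chi(-q_i)].$$

EXAMPLE 4.1. *Some Lipschitz curves lie in no singular set, and singular sets are not stable under finite unions.* Take $\chi(s)=s\sin\log|s|$, with $\chi(0)=0$. Then $\varphi$ is differentiable at each irrational point and has no one-sided derivative at any rational point. By Theorem 2.1, the part of $\Sigma_\chi$ over the irrationals has the form $S_1(f)$. So does the remaining part, which is countable.

Their union is contained in no set $S_1(f)$. Otherwise Baire's theorem would place an open arc of $\Sigma_\chi$ in one of the curves given by Theorem 2.1(c). The arc would be relatively open in that curve, and so would have tangent cones at all its points.

EXAMPLE 4.2. *The surfaces of the first-order theory do not suffice.* Take $\chi(s)=|s|+s^2\sin(1/s)$, with $\chi(0)=0$. Then $\varphi$ has one-sided derivatives everywhere. So $\Sigma_\chi=X_1(f)$ for a convex $f\in C^{1,1}$ which is twice epi-differentiable everywhere.

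At every rational point, the curve has a corner and $\varphi'_+$ has no limit from the right. Hence no arc of it lies on the graph of a differentiable function, or of a difference of convex functions, in any orthonormal coordinates. By Baire's theorem, countably many such graphs cannot cover it.

EXAMPLE 4.3. *Boundedness cannot be omitted from the definition of $X_k(f)$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\Psi$ be smooth and convex, zero on $(-\infty,0]$ and affine on $[1,\infty)$, with $\Psi''=1$ on $[1/3,2/3]$. For $a\ne0$ and $A>0$, put
$$B(y)=A\Psi(y_1)+a^2\chi(y_1)\sin(y_2/a).$$
Suppose that $a^2\max(|\chi''|+\chi'^2)\le A\le1$. Then the second derivatives of $B$ are bounded independently of $a$ and $A$, and satisfy $B_{11}\ge B_{12}^2$ and $B_{22}\ge-1$. So $B+y_2^2$ is convex. The gradient $\nabla B(y_1,0)$ equals $0$ for $y_1\le0$, and $(A\Psi'(1),a)$ for $y_1\ge1$. By taking $A$ small, this last vector can be given any nonzero slope.

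Let $\{m_j\}$ enumerate the nonzero rationals. To each gap $I=(\alpha,\alpha+\ell)$ of generation $j$ of the middle-third Cantor set $K$, attach
$$B_I(y)=\ell^2B\big((y_1-\alpha)/\ell,\ y_2/\ell\big),$$
where $B$ has slope $m_j$. With weights $\delta_I>0$ of sum at most $1$, set
$$g(y)=y_2^2+\sum_I\delta_IB_I(y)+\operatorname{dist}(y_1,[0,1])^4+\max\{y_2,0\}^2.$$
This function is convex, grows superlinearly, and is $C^2$ apart from its last term. Thus $f=g^*$ is finite and twice epi-differentiable everywhere, and $\partial^2f[\nabla g(y),y]$ fails to be an ellipsoid exactly when $y_2=0$.

Suppose that the singular points $x=\nabla g(s,0)$, $s\in K$, were covered by countably many surfaces. By Baire's theorem, a nonempty relatively open part of $K$ would be mapped into one of them. That part contains the endpoints of gaps of all large generations $j$, and the images of such endpoints span a chord of slope $m_j$. But the chord directions of a Lipschitz graph cannot be dense.

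## 5. Conclusions

Theorems 2.1 and 2.2 describe, in every finite dimension, where the second-order normal vectors to a convex epigraph can exist without forming an ellipsoid, and how the elliptic ranks can be distributed there. The role played at first order by differences of convex functions passes to Lipschitz mappings with one-sided directional derivatives. Because a second-order limit need not exist, the resulting class of sets is not closed under finite unions.

The description applies to all singular pairs in the coordinate $x+y$, and to the pairs with bounded second-order subdifferential in the coordinate $x$. If unbounded sets are also counted, the points $x$ form a Lipschitz image of $S_k(f)$. Example 4.3 shows that a strictly larger class can then arise, and we have not characterised it.
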